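\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts}
\usepackage{hyperref}

\newcommand{\xhdr}[1]{\vspace{1.7mm}\noindent{{\bf #1.}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\uni}{uni}

\begin{document}
\title{Overwriting One Vector:\\A Simpler Privacy Proof for Secure Summation via Subset Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simpler Privacy Proof for S5}
\institute{}
\maketitle

\begin{abstract}
Distributed statistics and federated learning need a way to add up private
vectors without exposing them. In the S5 protocol of Hartmann and West, clients
mask their vectors with noise and hand in the noise anonymously. The privacy of
S5 rests on the multidimensional subset sum problem, and its analysis passes
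through almost injective functions, quasi-random distributions and the Leftover
Hash Lemma. We give a self-contained proof that replaces these tools with one
elementary lemma: a solver either returns the planted subset, or omits one of
its vectors, and that vector can be overwritten to encode any target. The lemma
yields both the privacy theorem and the theorem that the protocol uses the
hardest parameter choice. It applies exactly at that choice, which the original
lemma leaves out.
\end{abstract}

\section{Introduction}
Suppose that a server wants the sum of vectors in $\Z_{2^m}^d$ held by different
clients, and that it should not see the vectors themselves. In Secure Summation
via Subset Sums (S5) \cite{HW}, each client adds $K$ random vectors to its
summand and sends the result, along with the $K$ negated random vectors, through
a mix network. The noise cancels in the total. To unmask one client, the server
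would have to work out which noise vectors belong together, and this is a subset
sum problem.

\xhdr{Previous work}
The main theorem of Hartmann and West \cite[Thm.~1]{HW} assumes that two clients
are honest and that random subset sum with $dm$ vectors, half of which are
summed, is hard. It concludes that an efficient server cannot establish that a
given vector is a possible summand of an honest client. Their analysis has two
stages. The first identifies the server's task with a subset sum problem with a
uniform target, and cites the equivalence of search and decision. The second
shows that $2K=dm$ is the hardest choice \cite[Thm.~2]{HW}. Following
Impagliazzo and Naor \cite{IN}, it proves that the subset sum function is almost
injective for $2K\le cdm$, $c<1$, and, by the Leftover Hash Lemma and Markov's
inequality, quasi-random for $2K\ge cdm$, $c>1$. Instances are then converted
into each other by deleting or appending bits.

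Two points in this route need care. Neither regime contains the value $2K=dm$
that the protocol uses. Moreover, the target in a real execution is uniform but
not independent of the noise vectors. If the server tests a true summand, a
solution always exists, whereas for an independent target there is usually none.

\xhdr{Contributions}
We prove both theorems from a single lemma (Lemma~\ref{lem:main}), which also
settles these two points. The idea is to reason about the one subset that an
algorithm outputs, so that the distribution of all subset sums never has to be
described. The proof has the following properties:
\begin{itemize}
\item The lemma consists of one bijection and one guess of an index.
\item No hashing lemma, statistical distance or second moment is needed, and no
outside result is invoked.
\item Neither the lemma nor the reductions change the group or touch individual
bits.
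\end{itemize}

\xhdr{Organization of the paper}
Sec.~\ref{sec:related} reviews related work and the origin of the ideas we use.
Sec.~\ref{sec:problem} fixes the model, and Sec.~\ref{sec:guarantee} contains
the complete proofs of both theorems. Secs.~\ref{sec:limitations}
and~\ref{sec:conclusion} discuss limitations and conclude.
Appendix~\ref{sec:app}, which these proofs do not use, shows that the same
assumption even gives privacy in the sense of computational
indistinguishability.

\section{Related Work}
\label{sec:related}
Summation by shuffling additive shares is due to Ishai et al.\ \cite{IKOS}, with
later analyses by Balle et al.\ \cite{BBGN} and Ghazi et al.\ \cite{GMPV}. These
works obtain statistical security, for which they need more messages or more
honest clients than S5. Gasc\'on et al.\ \cite{GIKLMR} obtain computational
security from learning parity with noise and from variants of syndrome decoding.

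The closest precursor of our lemma is the proof by Impagliazzo and Naor
\cite{IN} that subset sum gives universal one-way hash functions. The device of
hiding a target in one element of a known subset is theirs. The other half of
the lemma is a form of the familiar counting relation between planted and
uniform instances. Our contribution is the observation that these two facts
together suffice for the whole analysis of S5. Planted and uniform instances
have also been compared by Agrawal et al.\ \cite{ASSVV}, for $k$-SUM at density
one using second moments, and by Ushakov \cite{Ush}, for dense subset sum in
abelian groups using leftover hashing.

\section{Problem Definition}
\label{sec:problem}
Let $d$ and $K$ be efficiently computable positive integer functions of $m$, and
put
\[
G=\Z_{2^m}^d,\qquad n=2K,\qquad
X=\{t\in\{0,1\}^n:\|t\|_1=K\},\qquad \lambda=|X|/|G|.
\]
For $B=(b_1,\dots,b_n)\in G^n$ we write $Bt=\sum_k t_kb_k$. We repeatedly use
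that a sum is uniform on $G$ if one of its terms is uniform and independent of
the others. \emph{Efficient} means probabilistic polynomial time. Running times
and negligible functions are measured in the instance length $ndm$. Everything
below also holds if ``efficient'' is read throughout as ``of polynomial circuit
size''.

\xhdr{The subset sum problem}
Let $B\in G^n$, $x\in X$ and $w\in G$ be uniform and independent. We call
$(B,Bx)$ a \emph{planted} instance and $(B,w)$ a \emph{uniform} instance. An
algorithm $A$, w.l.o.g.\ with outputs in $X$, can succeed in three ways:
\begin{align*}
\inv(A)&=\Pr[B\,A(B,Bx)=Bx] &&\text{(it solves a planted instance)},\\
\rec(A)&=\Pr[A(B,Bx)=x]     &&\text{(it recovers the planted subset)},\\
\uni(A)&=\Pr[B\,A(B,w)=w]   &&\text{(it solves a uniform instance)}.
\end{align*}
We call one of these measures \emph{small} if it is negligible for every
efficient $A$.

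\begin{definition}[\cite{HW,IN}]
The S5 problem is \emph{hard} for $K$ if $\inv$ is small.
\end{definition}
Since $\rec(A)\le\inv(A)$, hardness implies that $\rec$ is small.

\xhdr{Goal and adversarial model}
As in the analysis in \cite{HW}, the noise is uniform and the mix network
applies a uniformly random permutation. Take any two honest clients and call
them 1 and 2. We hand the server the messages of all other clients together with
their senders, which covers any behavior of colluding clients. We also tell it
who sent each of the two remaining masked summands $a_1,a_2$.

Let $B$ list the $n$ shuffled noise messages of clients 1 and 2, and let
$x\in X$ mark those of client 1. Then $B$ and $x$ are uniform and independent.
If the summands are $s_1,s_2$, the server's view $(B,a_1,a_2)$ equals $V(B,Bx)$,
where
\begin{equation}
\label{eq:view}
V(B,w)=(B,\ s_1-w,\ s_2+w-B\one)
\end{equation}
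and $\one$ is the all-ones vector. The server also knows the sum
$\sigma=s_1+s_2$, the vector $h$ it is looking for, and side information $z$.
The values $s_1,s_2,h,z$ are produced before the noise is drawn, by an arbitrary
efficient procedure that may include a malicious choice of query. (In the
circuit reading they may be arbitrary.)

\begin{definition}
A \emph{witness} for $h$ in the view $(B,a_1,a_2)$ is a $t\in X$ such that
$a_1+Bt=h$ or $a_2+B(\one-t)=h$.
\end{definition}
A witness divides the noise between the two clients so that one of them has
summand $h$. Its existence is what \cite{HW} means by an honest client holding
$h$ ``with positive probability''; it is the decision problem of
\cite[Sec.~5.2]{HW}.

\section{Privacy Guarantee}
\label{sec:guarantee}

\subsection{Overview}
The server could make its case by exhibiting a witness, or by reliably deciding
whether there is one. Hartmann and West treat the two tasks as interchangeable.
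We state their theorem with both made explicit.

\begin{theorem}[cf.\ {\cite[Thm.~1]{HW}}]
\label{thm:main}
Let $n=2K=dm$. Suppose that at least two clients are honest and that the S5
problem is hard for $K$. Then the following holds for every efficient server.
\begin{enumerate}
\item It finds a witness for $h$ only with negligible probability.
\item It cannot decide whether a witness exists. More precisely, consider two
executions with the same $(h,\sigma,z)$ and with $s_2=\sigma-s_1$: one with
$s_1=h$, and one with $s_1$ uniform and independent of $(h,\sigma,z)$. For all
large $m$, the server errs with probability more than $1/(8n^2)$ in at least one
of them.
\end{enumerate}
\end{theorem}
Keeping $\sigma$ and $z$ fixed in part~2 expresses the proviso of \cite{HW} that
the answer must not follow from the sum alone. Part~1 needs no such proviso. The
hypothesis could equally be stated for uniform targets, as in
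\cite[Sec.~5.2]{HW}: by Corollary~\ref{cor:small} below, the two versions are
equivalent.

\xhdr{Intuition}
If a witness is the true division $x$ of the noise, the server has solved a
planted instance. Otherwise the witness leaves out some vector of client~1. That
vector affects the target but not the sum that the server found. By choosing it
ourselves, we can make the server work on any target we like.

We make this precise in Sec.~\ref{sec:lemma}, deduce Thm.~\ref{thm:main} in
Sec.~\ref{sec:reduction}, and show in Sec.~\ref{sec:hardness} that $2K=dm$ is
the hardest choice.

\subsection{Overwriting One Vector}
\label{sec:lemma}

\begin{lemma}
\label{lem:main}
For every $K$, every algorithm $A$ and every $\delta\in G$:
\begin{enumerate}
\item $\uni(A)=\lambda\rec(A)$.
\item $\Pr[B\,A(B,Bx)=Bx+\delta]\le\rec(A)+K\uni(A_\delta)$, for an algorithm
$A_\delta$ that is given $\delta$, calls $A$ once and is otherwise efficient.
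\end{enumerate}
\end{lemma}

\begin{proof}
1. Fix $B$ and the coins of $A$. The map $x\mapsto Bx$ is a bijection from
$\{x:A(B,Bx)=x\}$ to $\{w:B\,A(B,w)=w\}$, with inverse $w\mapsto A(B,w)$. Taking
expected cardinalities gives $|X|\rec(A)=|G|\uni(A)$.

2. On input $(B,w)$, the algorithm $A_\delta$ draws a uniform $x\in X$ and a
uniform index $k$ among the $K$ indices with $x_k=1$. It overwrites $b_k$ so
that the new list $B'$ satisfies $B'x+\delta=w$, and outputs $t=A(B',B'x)$.

Let $(B,w)$ be a uniform instance. For fixed $x$ and $k$, the new entry is $w$
minus a function of the other entries, so $B'$ is uniform. Hence $A$ is run on a
planted instance, and given $B'$, $x$ and $t$, the index $k$ is still uniform
among the ones of $x$. Let $p$ be the probability to be bounded. With
probability at least $p-\rec(A)$ we have $B't=w$ and $t\ne x$. Since $t$ and $x$
have equal weight, $t$ then vanishes at some index where $x$ does not, so
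$t_k=0$ with conditional probability at least $1/K$. In that case $Bt=B't=w$.
Thus $\uni(A_\delta)\ge(p-\rec(A))/K$.
\qed
\end{proof}

\begin{corollary}
\label{cor:small}
If $n\le dm$ and $\rec$ is small, or if $n\ge dm$ and $\uni$ is small, then all
three measures are small.
\end{corollary}

\begin{proof}
We have $2^n/(n+1)\le|X|\le2^n$, so $\lambda\le1$ in the first case and
$\lambda\ge1/(n+1)$ in the second. By part~1 of the lemma, both $\rec$ and
$\uni$ are small. By part~2 with $\delta=0$, so is $\inv$.
\qed
\end{proof}

\subsection{Reduction from Subset Sum}
\label{sec:reduction}
We now prove Thm.~\ref{thm:main}. By Corollary~\ref{cor:small}, $\rec$ and
$\uni$ are small. By \eqref{eq:view}, $t$ is a witness in $V(B,w)$ exactly when
\begin{equation}
\label{eq:witness}
Bt=w+\delta\quad\text{for some }\delta\in\{h-s_1,\ s_2-h\}.
\end{equation}

\xhdr{Finding a witness}
Fix $s_1,s_2,h,z$, and let $A(B,w)$ run the server on $V(B,w)$. By
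\eqref{eq:witness} and Lemma~\ref{lem:main}, the server finds a witness with
probability at most
\[
2\rec(A)+K\uni(A_{h-s_1})+K\uni(A_{s_2-h}).
\]
Now average over $s_1,s_2,h,z$. The three algorithms can sample these values
themselves, so each term is negligible.

\xhdr{Deciding whether a witness exists}
Suppose that for infinitely many $m$ the server errs with probability at most
$\eta=1/(8n^2)$ in both executions. We recover $x$ from $(B,w)=(B,Bx)$ by the
usual coordinate-by-coordinate test. Sample $(h,\sigma,z)$ and define $V$ with
$s_1=h$ and $s_2=\sigma-h$. For each $k$, do the following $n$ times: form $B'$
from $B$ by overwriting $b_k$ with a fresh uniform vector, and ask the server
about $V(B',w)$. Declare $x_k=0$ if all $n$ answers are yes, and $x_k=1$
otherwise.

If $x_k=0$, the query equals $V(B',B'x)$, the view in the first execution, and
$x$ is a witness. If $x_k=1$, the discarded $b_k$ makes $w$ uniform and
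independent of $B'$, so the query is distributed as the view in the second
execution. Each of the $n^2$ answers is therefore wrong with probability at most
$2\eta$.

For $t\ne x$ the vector $Bt-Bx$ is uniform. So by \eqref{eq:witness}, $x$ is the
only witness in $V(B,w)$, except with probability $2\lambda$. Fix such $B$ and
$x$, and let $x_k=1$. A witness $t$ in $V(B',w)$ must then have $t_k=1$. For
each of these $|X|/2$ candidates $B't$ is uniform, so the correct answer is yes
with probability at most $\lambda$, independently in each repetition.

In total, we fail with probability at most $2n^2\eta+2\lambda+n\lambda^n$. For
$K\ge5$ we have $\lambda=\binom{2K}{K}4^{-K}\le1/4$, so this is below $4/5$,
which contradicts the smallness of $\rec$.
\qed

\subsection{Hardness Guarantee}
\label{sec:hardness}
The next theorem shows that the assumption of Thm.~\ref{thm:main} holds as soon
as the S5 problem is hard for some smaller or some larger number of vectors.

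\begin{theorem}[cf.\ {\cite[Thm.~2]{HW}}]
\label{thm:hardness}
Suppose that $2K'\le2K\le dm$ or that $dm\le2K\le2K'$. Then hardness of the S5
problem for $K'$ implies hardness for $K$.
\end{theorem}

\begin{proof}
Let $2K'\le2K\le dm$. Given a planted instance for $K'$, append $2(K-K')$ fresh
uniform vectors, add half of them to the target, and permute the list at random.
This gives a planted instance for $K$, whose planted subset reveals the original
one. Both instance lengths lie between $dm$ and $(dm)^2$. So $\rec$ is small for
$K$, and Corollary~\ref{cor:small} applies.

Let $dm\le2K\le2K'$. Values of $m$ with $K=K'$ need no argument, so assume
$K<K'$. Write a planted instance for $K'$ as $((B,C),w)$ with $w=Bu+Cv$, where
$B$ consists of the first $2K$ vectors and $(u,v)$ is the planted subset. Choose
a uniformly random half $y$ of the positions of $C$. Given an efficient $A$ for
$K$, output $(A(B,w-Cy),\,y)$, which has weight $K'$.

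There are at least two choices of $y$, so $y\ne v$ with probability at least
$1/2$. For fixed $u,v,y$ with $y\ne v$, the target $w-Cy=Bu+C(v-y)$ is uniform
and independent of $B$. We thus solve the given instance with probability at
least $\uni(A)/2$. As this instance is the longer of the two, $\uni$ is small
for $K$, and Corollary~\ref{cor:small} applies again.
\qed
\end{proof}

\section{Limitations}
\label{sec:limitations}
Like the original guarantee, ours is asymptotic and conditional on the hardness
of subset sum. It assumes an ideal shuffle and does not protect what the sum of
the honest summands reveals. Like the original proof, ours treats the noise as
truly uniform. The variant of S5 that transmits seeds needs a further assumption
on the generator, which we do not analyze.

\section{Conclusion}
\label{sec:conclusion}
An algorithm that solves a planted subset sum instance, even with a shifted
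target, either recovers the planted subset or can be made to solve a uniform
instance. These two abilities differ by the exact factor $|X|/|G|$. We have
shown that this observation gives both the privacy of S5 and the optimality of
its parameter choice, with no analysis of injectivity or quasi-randomness.

\begin{thebibliography}{99}
\bibitem{ASSVV}
Agrawal, S., Saha, S., Schwartzbach, N.I., Vanukuri, A., Vasudevan, P.N.:
$k$-SUM in the sparse regime. arXiv:2304.01787 (2023)

\bibitem{AIK}
Applebaum, B., Ishai, Y., Kushilevitz, E.: Cryptography with constant input
locality. In: CRYPTO (2007)

\bibitem{BBGN}
Balle, B., Bell, J., Gasc\'on, A., Nissim, K.: Differentially private summation
with multi-message shuffling. arXiv:1906.09116 (2019)

\bibitem{GIKLMR}
Gasc\'on, A., Ishai, Y., Kelkar, M., Li, B., Ma, Y., Raykova, M.:
Computationally secure aggregation and private information retrieval in the
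shuffle model. In: ACM CCS (2024). Cryptology ePrint Archive 2024/870

\bibitem{GMPV}
Ghazi, B., Manurangsi, P., Pagh, R., Velingker, A.: Private aggregation from
fewer anonymous messages. In: EUROCRYPT (2020)

\bibitem{Gol}
Goldreich, O.: Foundations of Cryptography: Basic Tools. Cambridge University
Press (2001)

\bibitem{GL}
Goldreich, O., Levin, L.A.: A hard-core predicate for all one-way functions.
In: STOC (1989)

\bibitem{HW}
Hartmann, V., West, R.: Secure summation via subset sums: A new primitive for
privacy-preserving distributed machine learning. arXiv:1906.11993 (2019)

\bibitem{IN}
Impagliazzo, R., Naor, M.: Efficient cryptographic schemes provably as secure as
subset sum. Journal of Cryptology \textbf{9}(4), 199--216 (1996)

\bibitem{IKOS}
Ishai, Y., Kushilevitz, E., Ostrovsky, R., Sahai, A.: Cryptography from
anonymity. In: FOCS, pp.\ 239--248 (2006)

\bibitem{MM}
Micciancio, D., Mol, P.: Pseudorandom knapsacks and the sample complexity of LWE
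search-to-decision reductions. In: CRYPTO (2011)

\bibitem{MP}
Micciancio, D., Peikert, C.: Trapdoors for lattices: Simpler, tighter, faster,
smaller. In: EUROCRYPT (2012)

\bibitem{Ush}
Ushakov, A.: Average-case hardness of the subset sum problem in groups of units.
arXiv:2611.37908 (2026)
\end{thebibliography}

\appendix

\section{Indistinguishability}
\label{sec:app}
Thm.~\ref{thm:main} concerns the question posed in \cite{HW}. One may ask for
more: that the server gain no noticeable advantage on any question, for any
inputs and any number of honest clients. This follows from known techniques,
which we write out for completeness. The first step is from \cite{IKOS}. The
second follows the search-to-decision reductions of \cite{IN,AIK,MM}, with a
hybrid over prime powers as in \cite{MP}. The third is Rackoff's proof of the
Goldreich--Levin theorem \cite{GL,Gol}.

\begin{theorem}
Assume the hypotheses of Thm.~\ref{thm:main}. Let an efficient procedure produce
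two tuples of honest summands with the same sum, together with side information.
Then no efficient server distinguishes the two executions with non-negligible
advantage, even if it knows both tuples.
\end{theorem}

\begin{proof}
\emph{Step 1.} With $H$ honest clients, one tuple can be turned into the other
in $H-1$ moves, each of which changes two summands and preserves their sum. For
a uniform instance $(B,w)$, the distribution of \eqref{eq:view} depends only on
$s_1+s_2$. Simulating the other clients, we can thus write the server's
advantage as a sum of $2(H-1)$ advantages in telling planted from uniform
instances, and pick one of these tests at random. If the theorem fails, we get
an efficient test $D$ and an inverse polynomial $\varepsilon$ such that, for
infinitely many $m$,
\[
\Pr[D(B,Bx)=1]-\Pr[D(B,w)=1]\ge\varepsilon.
\]

\emph{Step 2.} Let $P_j(x)=\Pr[D(B,Bx+2^ju)=1]$ for uniform $B$ and $u\in G$, so
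that $\E_x[P_m(x)-P_0(x)]\ge\varepsilon$. Given $(B,Bx)$, draw uniform
$j\in\{0,\dots,m-1\}$ and $c,u\in G$, and fix random coins for $D$. For
$r\in\{0,1\}^n$, let $B_r$ have entries $b_k-r_k2^jc$, and put
\[
F(r)=D(B_r,\ Bx+2^{j+1}u)\in\{0,1\},\qquad
\varphi=\E_r\big[(-1)^{\langle r,x\rangle}F(r)\big].
\]
The target passed to $D$ equals $B_rx+2^j(\langle r,x\rangle c+2u)$. For fixed
$j,x,r$, the list $B_r$ is uniform and independent of $(c,u)$. The vector
$\langle r,x\rangle c+2u$ is uniform on $2G$ if $\langle r,x\rangle$ is even,
and on $G$ if it is odd. So $F(r)$ has mean $P_{j+1}(x)$ or $P_j(x)$,
respectively. As $x\ne0$, each parity occurs for half of all $r$, and averaging
over $j$ and $x$ gives $\E\varphi\ge\varepsilon/(2m)$. Put
$\gamma=\varepsilon/(4m)$. Since $\varphi\le1$, we have $\varphi\ge\gamma$ with
probability at least $\gamma$.

\emph{Step 3.} Fix $F$ and $x$ with $\varphi\ge\gamma$. Let $\ell$ be minimal
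with $L=2^\ell-1\ge2n/\gamma^2$. Draw uniform $v_1,\dots,v_\ell\in\{0,1\}^n$.
The vectors $v_I=\bigoplus_{i\in I}v_i$, for nonempty
$I\subseteq\{1,\dots,\ell\}$, are uniform and pairwise independent. With $e_k$
the $k$-th unit vector,
\[
T_k=\frac1L\sum_I(-1)^{\langle v_I,x\rangle}F(v_I\oplus e_k)
\]
therefore has mean $(-1)^{x_k}\varphi$ and variance at most $1/L$. By
Chebyshev's inequality, all $T_k$ have sign $(-1)^{x_k}$ with probability at
least $1-n/(L\gamma^2)\ge1/2$. To compute them we only need the parities of the
$\ell$ numbers $\langle v_i,x\rangle$, which we guess at random. Overall we
recover $x$ efficiently with probability at least $\gamma2^{-\ell-1}$. This is
an inverse polynomial, contradicting hardness.
\qed
\end{proof}

\end{document}
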